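\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}

\title{Exact Convergence Rates of the Accelerated Primal-Dual Method for Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated primal-dual method of Chambolle and Pock (ALG2) is the usual first-order benchmark for total variation (TV) restoration, and its known rate is $\|u^k-\bar u\|=O(1/k)$. In Sun's high accuracy experiments, however, two more digits cost about 25 times more iterations on each of four images. We explain this by determining the exact rate. For ROF denoising with a nonconstant solution, ALG2 started at the noisy image with acceleration parameter $\gamma\in(0,1]$ has error asymptotic to a positive multiple of $k^{-1/\gamma}$. This holds for every image with anisotropic TV and for almost every image with isotropic TV. In the anisotropic case the dual iterates of the same run converge linearly, so a change of the output alone reduces the iteration count from order $\varepsilon^{-\gamma}$ to $O(\log(1/\varepsilon))$. This fails for isotropic TV. For general quadratic data terms, under strict complementarity, every run converges either linearly or exactly like $k^{-\nu/\gamma}$, where $\nu$ is an eigenvalue of a reduced Hessian.
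\end{abstract}

\section{Introduction}

The accelerated primal-dual method (ALG2 in what follows) was introduced by Chambolle and Pock \cite{CP} for saddle-point problems with one strongly convex term. The model case is ROF denoising \cite{ROF}. The method decreases its primal step size and increases its dual step size at a speed set by a parameter $\gamma$. If $\gamma$ does not exceed the modulus of strong convexity, then $\|u^k-\bar u\|^2=O(1/k^2)$. Its simplicity has made ALG2 the standard competitor for new TV solvers.

Sun \cite{Sun} uses it in this role, against semismooth Newton based augmented Lagrangian methods (ALM), and runs it for hundreds of thousands of iterations. His tables contain a regularity that is not discussed there. Lowering the tolerance from $10^{-6}$ to $10^{-8}$ multiplies the iteration count of ALG2 by $25.0$, $24.3$, $25.0$ and $24.3$, for four images, two image sizes and both kinds of TV. An error of order $1/k$ would give the factor $100$, and linear convergence would give a factor near $4/3$. Sun also points out that the dual residual of ALG2 is much smaller than its primal residual. We ask where the factor 25 comes from, why it hardly depends on the image, and whether the dual iterates really converge faster than the primal ones.

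The closest results known to us are of two kinds. For varying step sizes there are worst-case bounds. These include ergodic rates \cite{CP2}, $O(1/k^2)$ bounds on the squared error of more general splittings \cite{DY,CMR}, and rates for other accelerated schemes \cite{TZ,CSR,ZXH}, with convergence of the dual sequence in \cite{ZXH}. For constant step sizes, linear convergence is known under nondegeneracy or metric subregularity \cite{LFP,LY,Jiang}, and it can be improved by restarts \cite{AHLL}. The first group does not identify the rate on a given problem. The second does not apply to ALG2, whose step sizes tend to $0$ and $\infty$. It is classical that gradient steps proportional to $1/k$ give an exponent depending on the proportionality constant (see \cite{NJLS}), and parameter dependent exponents also occur for Nesterov's dynamics \cite{ADR}. We show that ALG2 contains such a gradient iteration, coupled to a nonsmooth dual iteration whose solutions are in general not unique.

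We make three contributions. First, for the ROF model we prove a lower bound of order $k^{-1/\gamma}$ for every image with a nonconstant solution. We prove a matching upper bound under the metric subregularity studied in \cite{Sun}. Second, for the anisotropic ROF model we prove, with no condition on the image, that the dual iterates of the unmodified method converge linearly. The primal error is a fixed vector times an explicit scalar sequence, up to an exponentially small remainder. Third, under the strict complementarity assumption of \cite{Sun}, we describe all runs for both kinds of TV, any strongly convex quadratic data term and any $\gamma>0$. Two examples show that for isotropic TV the dual convergence can be sublinear and the assumption cannot be dropped. The observed factor is explained as $100^{\gamma}=25.1\ldots$ for the value $\gamma=0.7$ used in \cite{CP}.

Section \ref{sec:model} fixes the model and the algorithm. Section \ref{sec:global} contains the lower and upper bounds. Section \ref{sec:ani} treats the anisotropic ROF model, and section \ref{sec:sc} treats the strictly complementary case. In section \ref{sec:num} we return to the tables of \cite{Sun}, and section \ref{sec:end} concludes.

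\section{Image Restoration and the Accelerated Primal-Dual Method}\label{sec:model}

Let $X=\mathbb R^{M\times N}$ and $Y=X^2$ carry the Euclidean norm $\|\cdot\|$. Let $\nabla:X\to Y$ be the forward difference gradient with Neumann boundary conditions. Up to a constant, the model of \cite{Sun} is
\begin{equation}\label{P}
\min_{u\in X}\ \tfrac12\langle Hu,u\rangle-\langle f,u\rangle+\alpha\|\nabla u\|_1,\tag{P}
\end{equation}
where $\alpha>0$ and $H$ is symmetric with smallest eigenvalue $h>0$. The ROF model is the case $H=I$, where $f$ is the noisy image. Deblurring corresponds to $H=K^*K-\mu\Delta$.

We split $p\in Y$ into blocks $p_i$ and put $\|p\|_1=\sum_i|p_i|$. There is one block in $\mathbb R^2$ per pixel for isotropic TV, and there are two blocks in $\mathbb R$ per pixel for anisotropic TV. Subscripts select blocks, so that $\nabla_iu=(\nabla u)_i$. Let $B=\{\lambda:|\lambda_i|\le\alpha\text{ for all }i\}$, with projection $\mP_\alpha$ and indicator function $\mathcal I_B$. The normal cone at $\lambda\in B$ is $\mN_B(\lambda)=\{q:\langle q,\lambda\rangle=\alpha\|q\|_1\}$. The dual problem is
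\begin{equation}\label{D}
\min_{\lambda\in Y}\ d(\lambda):=\tfrac12\|f-\nabla^*\lambda\|_{H^{-1}}^2+\mathcal I_B(\lambda).\tag{D}
\end{equation}
If $\bar u$ is the solution of \eqref{P}, the solution set $\mX$ of \eqref{D} consists of the $\bar\lambda\in B$ with
\begin{equation}\label{eq:opt}
H\bar u-f+\nabla^*\bar\lambda=0,\qquad \nabla\bar u\in\mN_B(\bar\lambda).
\end{equation}
Let $J=\{i:\nabla_i\bar u\ne0\}$ be the set of jump blocks, and let $F$ be the set of the remaining, flat blocks. For $i\in J$ put $n_i=\nabla_i\bar u/|\nabla_i\bar u|$. Then $\bar\lambda\in\mX$ if and only if $\bar\lambda_i=\alpha n_i$ on $J$ and
\[
\bar\lambda_F\in\mX_F:=\{\lambda\in B_F:\nabla_F^*\lambda=b\},\qquad b:=f-H\bar u-\nabla_J^*\bar\lambda_J .
\]

Choose $\gamma,\tau_0,\sigma_0>0$, $u^0=\tilde u^0\in X$ and $\lambda^0\in Y$. ALG2 is the iteration
\begin{equation}\label{alg}
\begin{aligned}
\lambda^{k+1}&=\mP_\alpha(\lambda^k+\sigma_k\nabla\tilde u^k),\\
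u^{k+1}&=(I+\tau_kH)^{-1}\big(u^k+\tau_k(f-\nabla^*\lambda^{k+1})\big),\\
\theta_k&=(1+2\gamma\tau_k)^{-1/2},\quad \tau_{k+1}=\theta_k\tau_k,\quad\sigma_{k+1}=\sigma_k/\theta_k,\\
\tilde u^{k+1}&=u^{k+1}+\theta_k(u^{k+1}-u^k).
\end{aligned}
\end{equation}
The product $c=\tau_k\sigma_k$ is constant, and we always assume $c\|\nabla\|^2<1$. This covers the usual choice $c=1/8$, because $\|\nabla\|^2<8$ on a finite grid. As in \cite{Sun}, the two conditions in \eqref{eq:opt} are measured by
\[
\res(u)_k=\|Hu^k-f+\nabla^*\lambda^k\|,\qquad
\res(\lambda)_k=\|\lambda^k-\mP_\alpha(\lambda^k+c_0\nabla u^k)\|,
\]
with a fixed $c_0>0$. The stopping test uses $\Err_k=(\res(u)_k+\res(\lambda)_k)/\|f\|$. We also consider the image recovered from the dual iterate,
\[
\hat u^k=H^{-1}(f-\nabla^*\lambda^k).
\]

Put $w^k=u^k-\bar u$ and $\eta^k=\lambda^k-\bar\lambda$ with $\bar\lambda\in\mX$. Neither $\nabla^*\eta^k$ nor $\eta_J^k$ depends on the choice of $\bar\lambda$. For $k\ge1$, \eqref{alg} gives
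\begin{gather}
a^k:=\frac{u^k-u^{k-1}}{\tau_{k-1}}=-Hw^k-\nabla^*\eta^k,\qquad \tilde u^k=u^k+\tau_ka^k,\qquad\res(u)_k=\|a^k\|,\label{eq:a}\\
p^k:=\nabla\tilde u^k+\frac{\tau_k}{c}(\lambda^k-\lambda^{k+1})\in\mN_B(\lambda^{k+1}).\label{eq:p}
\end{gather}
Constants $C$ and implied constants may depend on the problem, the parameters and the initial point, but not on $k$. We write $\asymp$ for two-sided bounds for large $k$, and $\sim$ for a ratio tending to one. Linear convergence means an error $O(\rho^k)$ for some $\rho<1$.

\begin{lemma}\label{lem:step}
We have $0<\tau_{k+1}^{-1}-\tau_k^{-1}<\gamma$ and $\tau_k=1/(\gamma k)+O(k^{-2}\log k)$. If $a\in\mathbb R$ and $1+a\tau_{k_0}>0$, then $\prod_{j=k_0}^{k-1}(1+a\tau_j)\sim Ck^{a/\gamma}$ for some $C>0$. In particular,
\[
\pi_k:=\prod_{j=0}^{k-1}(1+\tau_j)\sim Ck^{1/\gamma}.
\]
\end{lemma}
\begin{proof}
From $\tau_{k+1}^{-2}=\tau_k^{-2}+2\gamma\tau_k^{-1}$ we get $\tau_{k+1}^{-1}-\tau_k^{-1}=2\gamma/(1+\sqrt{1+2\gamma\tau_k})$. These differences increase, so $\tau_k=O(1/k)$. Hence they equal $\gamma+O(1/k)$, and $\tau_k^{-1}=\gamma k+O(\log k)$. It follows that $\log(1+a\tau_j)-a/(\gamma j)$ is summable.
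\end{proof}

\section{Global Convergence with Lower and Upper Bounds}\label{sec:global}

\subsection{The Lower Bound for the ROF Model}

The experiments in \cite{Sun} start from $u^0=f$. For this choice, testing the error against the solution itself gives a monotone quantity.

\begin{theorem}\label{thm:lower}
Let $H=I$ and $u^0=f$, and suppose that $\bar u$ is not constant. For both kinds of TV and all $k\ge0$,
\[
\|u^k-\bar u\|\ge\frac{\alpha\|\nabla\bar u\|_1}{\|\bar u\|}\,\frac1{\pi_k}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:a}, $(1+\tau_k)w^{k+1}=w^k-\tau_k\nabla^*\eta^{k+1}$, that is,
\begin{equation}\label{eq:pi}
\pi_{k+1}w^{k+1}=\pi_kw^k-\pi_k\tau_k\nabla^*\eta^{k+1}.
\end{equation}
Since $\nabla\bar u\in\mN_B(\bar\lambda)$ and $\lambda^{k+1}\in B$, we have $\langle\nabla\bar u,\eta^{k+1}\rangle\le0$. Thus $\pi_k\langle\bar u,w^k\rangle$ is nondecreasing. Its initial value is $\langle\bar u,f-\bar u\rangle=\langle\nabla\bar u,\bar\lambda\rangle=\alpha\|\nabla\bar u\|_1$.
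\end{proof}

\begin{remark}
The proof uses nothing about the dual iterates except $\lambda^{k+1}\in B$. No change of the dual step or of the extrapolation can therefore improve this rate. For $\gamma=1$, the bound $O(1/k)$ of \cite{CP} is attained on every such image.
\end{remark}

\subsection{The Upper Bound with Metric Subregularity}

By \eqref{eq:a}, for $k\ge1$ we have $(u^{k+1},\lambda^{k+1})=\Phi_k(u^k,\lambda^k)$, where $\Phi_k(u,\lambda)=(u^+,\lambda^+)$ is given by
\[
\lambda^+=\mP_\alpha\big(\lambda+c\nabla(\tau_k^{-1}u+f-Hu-\nabla^*\lambda)\big),\qquad
(\tau_k^{-1}+H)u^+=\tau_k^{-1}u+f-\nabla^*\lambda^+ .
\]
Let $G=c^{-1}I-\nabla\nabla^*$, which is positive definite, and put
\[
E_k(w,\eta)=\|(\tau_{k-1}^{-1}+H)w\|^2+\|\eta\|_G^2 .
\]
The next lemma is a form of the usual energy estimate \cite{CP,DY,CMR}. We state it for two arbitrary points, because we will also compare the iterates with points that are not solutions.

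\begin{lemma}\label{lem:energy}
Let $(w,\eta)$ be the difference of two points of $X\times Y$, and let $(w^+,\eta^+)$ be the difference of their images under $\Phi_k$. Then
\[
E_{k+1}(w^+,\eta^+)+\|\eta^+-\eta\|_G^2+\|Hw+\nabla^*\eta^+\|^2+\frac{2(h-\gamma)}{\tau_{k-1}}\|w\|^2\le E_k(w,\eta).
\]
\end{lemma}
\begin{proof}
Put $v=w/\tau_k$ and $q=\nabla^*\eta^+$, so that $(\tau_k^{-1}+H)w^+=v-q$. Firm nonexpansiveness of $\mP_\alpha$ gives $\langle\eta-\eta^++c\nabla(v-Hw-\nabla^*\eta),\eta^+\rangle\ge0$. Multiplying by $2/c$, we obtain
\begin{align*}
0&\le2\langle\eta-\eta^+,\eta^+\rangle_G+2\langle v-Hw-q,q\rangle\\
&=\|\eta\|_G^2-\|\eta^+\|_G^2-\|\eta^+-\eta\|_G^2+\|v\|^2-\|v-q\|^2+\|Hw\|^2-\|Hw+q\|^2 .
\end{align*}
Finally, $\tau_k^{-2}=\tau_{k-1}^{-2}+2\gamma\tau_{k-1}^{-1}$ yields
\[
\|v\|^2+\|Hw\|^2=\|(\tau_{k-1}^{-1}+H)w\|^2-2\tau_{k-1}^{-1}\big(\langle Hw,w\rangle-\gamma\|w\|^2\big).\qedhere
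\]
\end{proof}

Recall that $\partial d$ is metrically subregular at $\bar\lambda\in\mX$ for the origin if
\begin{equation}\label{eq:subreg}
\dist(\lambda,\mX)\le\kappa\dist(0,\partial d(\lambda))
\end{equation}
holds for some $\kappa>0$ and all $\lambda$ near $\bar\lambda$. For anisotropic TV this is always true, because $\partial d$ is polyhedral \cite{Rob2,Sun}.

\begin{theorem}\label{thm:upper}
For every $\gamma>0$ and every initial point, $\|u^k-\bar u\|=O(k^{-\min(1,h/\gamma)})$. If $\partial d$ is metrically subregular for the origin at every point of $\mX$, then $\|u^k-\bar u\|=O(k^{-h/\gamma})$.
\end{theorem}
\begin{proof}
Put $r^k=Hw^k+\nabla^*\eta^{k+1}$ and
\[
\mE_k=\min_{\bar\lambda\in\mX}E_k(w^k,\lambda^k-\bar\lambda),\qquad R_k^2=\|\lambda^{k+1}-\lambda^k\|_G^2+\|r^k\|^2 .
\]
Each $(\bar u,\bar\lambda)$ is fixed by $\Phi_k$, so Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:descent}
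\mE_{k+1}\le\mE_k-R_k^2-2(h-\gamma)\tau_{k-1}^{-1}\|w^k\|^2 .
\end{equation}
Note that $\|w^k\|^2\le\tau_{k-1}^2\mE_k$. If $\gamma\le h$, then $\mE_k$ is bounded. If $\gamma>h$, then $\mE_{k+1}\le(1+2(\gamma-h)\tau_{k-1})\mE_k$, and so $\mE_k=O(k^{2-2h/\gamma})$. This proves the first claim, and also the second when $\gamma\ge h$.

Now let $\gamma<h$ and assume subregularity. Then \eqref{eq:subreg} holds on all of $B$ with one constant. Otherwise there would be points of $B$ with subgradients $g^j$ and with distance more than $j\|g^j\|$ from $\mX$. Since $B$ is compact, $g^j\to0$, and these points would accumulate at a point of $\mX$ where subregularity fails.

By \eqref{eq:p}, $p^k-\nabla\hat u^{k+1}\in\partial d(\lambda^{k+1})$. This vector is $O(R_k)$, because $u^k-\hat u^{k+1}=H^{-1}r^k$ and $a^k=\nabla^*(\lambda^{k+1}-\lambda^k)-r^k$. Hence $\lambda^{k+1}$, and therefore also $\lambda^k$, lies within $CR_k$ of $\mX$. It follows that
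\[
\mE_k\le(1+\tau_{k-1}\|H\|)^2\tau_{k-1}^{-2}\|w^k\|^2+CR_k^2 .
\]
Multiply this by $\vartheta_k=2(h-\gamma)\tau_{k-1}(1+\tau_{k-1}\|H\|)^{-2}$. For large $k$ we have $C\vartheta_k\le1$, and \eqref{eq:descent} gives $\mE_{k+1}\le(1-\vartheta_k)\mE_k$. Since $\vartheta_k=2(h-\gamma)\tau_{k-1}+O(k^{-2})$, we again get $\mE_k=O(k^{2-2h/\gamma})$.
\end{proof}

From now on let $\epsilon=\min(1,h/\gamma)$. Theorem \ref{thm:upper} shows that $\tilde u^k-\bar u=O(k^{-\epsilon})$. Since $\sigma_k\asymp k$, the projection is eventually active on the jump blocks. Thus, for $i\in J$ and large $k$,
\begin{equation}\label{eq:jump}
\lambda_i^{k+1}=\alpha\frac{g_i^k}{|g_i^k|},\qquad g_i^k:=\nabla_i\tilde u^k+\frac{\lambda_i^k}{\sigma_k}=\nabla_i\bar u+O(k^{-\epsilon}).
\end{equation}

\section{Linear Convergence of the Dual Iterates: the Anisotropic ROF Model}\label{sec:ani}

For the anisotropic ROF model, the slow part of the primal error eventually has no effect on the dual iteration. To prove this we compare the iterates with a cone of exact trajectories along which $\lambda$ is constant.

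\begin{theorem}\label{thm:ani}
Consider anisotropic TV with $H=I$ and $0<\gamma\le1$. For every $f$ and every initial point there are $\rho<1$, $\lambda^\infty\in\mX$ and $w^\infty\in X$ such that
\[
\lambda^k=\lambda^\infty+O(\rho^k),\qquad \hat u^k=\bar u+O(\rho^k),\qquad u^k=\bar u+\frac{w^\infty}{\pi_k}+O(\rho^k).
\]
Moreover, $\res(u)_k=\|w^\infty\|/\pi_k+O(\rho^k)$ and $\res(\lambda)_k=O(\rho^k)$. If $u^0=f$ and $\bar u$ is not constant, then $w^\infty\neq0$.
\end{theorem}
\begin{proof}
Throughout the proof $k$ is large. The blocks are scalars, so \eqref{eq:jump} gives $\eta_J^k=0$, and thus $\nabla^*\eta^k=\nabla_F^*\lambda_F^k-b$. Put
\[
\phi(w)=\alpha\|\nabla_Fw\|_1-\langle b,w\rangle,\qquad\mC=\{w\in X:\phi(w)\le0\}.
\]
For every $\bar\lambda\in\mX$ we have $\langle b,w\rangle=\langle\bar\lambda_F,\nabla_Fw\rangle$. Hence $\phi\ge0$, and $w\in\mC$ if and only if $\nabla_Fw\in\mN_{B_F}(\bar\lambda_F)$. The function $\phi$ is a maximum of finitely many linear forms and $B_F$ is a box. Hoffman's bound \cite{Hof} therefore gives
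\begin{equation}\label{eq:hof}
\dist(w,\mC)\le C\phi(w)\quad(w\in X),\qquad\dist(\lambda^k,\mX)\le C\|\nabla^*\eta^k\|.
\end{equation}
In this proof we use the quantities
\[
\mE_k=(\tau_{k-1}^{-1}+1)^2\dist(w^k,\mC)^2+\dist_G(\lambda^k,\mX)^2,\qquad
R_k^2=\|\lambda^{k+1}-\lambda^k\|_G^2+\|\nabla^*\eta^{k+1}\|^2 .
\]

We first show that $\mE_k\le CR_k^2$. The vector
\[
x=(\tilde u^k-\bar u)/\tau_k=(\tau_k^{-1}-1)w^k-\nabla^*\eta^k
\]
is bounded uniformly in $k$ by Theorem \ref{thm:upper}. By \eqref{eq:p}, the vector $q=\nabla_Fx+(\lambda_F^k-\lambda_F^{k+1})/c$ satisfies $\alpha\|q\|_1=\langle q,\lambda_F^{k+1}\rangle$. Consequently,
\[
\phi(x)\le\langle x,\nabla_F^*\lambda_F^{k+1}-b\rangle+C\|\lambda^{k+1}-\lambda^k\|\le CR_k .
\]
Since $\mC$ is a cone and $\|\nabla^*\eta^k\|\le CR_k$, \eqref{eq:hof} yields
\begin{equation}\label{eq:cone}
\dist(w^k,\mC)\le C\tau_kR_k,\qquad\mE_k\le CR_k^2 .
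\end{equation}

Next, let $\hat w$ be the projection of $w^k$ onto $\mC$, and let $\bar\lambda$ be the $G$-projection of $\lambda^k$ onto $\mX$. Since $\|\hat w\|\le\|w^k\|\to0$, adding $t\hat w$ to $\bar u$ with $t\in[0,1]$ does not change the sign of any jump. Thus
\begin{equation}\label{eq:normal}
\nabla(\bar u+t\hat w)\in\mN_B(\bar\lambda)\qquad(0\le t\le1).
\end{equation}
Taking $t=1-\tau_k$, we find
\[
\Phi_k(\bar u+\hat w,\bar\lambda)=\Big(\bar u+\frac{\hat w}{1+\tau_k},\bar\lambda\Big),
\]
and $\hat w/(1+\tau_k)$ is again in $\mC$. Lemma \ref{lem:energy}, applied to $(u^k,\lambda^k)$ and $(\bar u+\hat w,\bar\lambda)$, gives
\[
\mE_{k+1}\le\mE_k-\|\lambda^{k+1}-\lambda^k\|_G^2-\|w^k-\hat w+\nabla^*\eta^{k+1}\|^2\le\mE_k-\tfrac12R_k^2 .
\]
The last step uses the first bound in \eqref{eq:cone}. By the second bound, $\mE_k$ tends to zero linearly, and so does $R_k^2\le2\mE_k$. This proves the claims on $\lambda^k$ and on $\hat u^k=\bar u-\nabla^*\eta^k$.

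By \eqref{eq:pi}, $\pi_kw^k$ now converges linearly to some $w^\infty$. After enlarging $\rho$, this gives the formulas for $u^k$ and for $\res(u)_k=\|w^k+\nabla^*\eta^k\|$. The dual residual is a Lipschitz function of $(u,\lambda)$ and vanishes at $(\bar u+\hat w,\bar\lambda)$ by \eqref{eq:normal}, so $\res(\lambda)_k\le C\mE_k^{1/2}$. The last claim follows from Theorem \ref{thm:lower}.
\end{proof}

\section{Exact Convergence Rates with Strict Complementarity}\label{sec:sc}

We now allow both kinds of TV, any $H$ and any $\gamma>0$. The following condition is Assumption 1 of \cite{Sun}.

\begin{assumption}\label{ass}
There is $\lambda^\circ\in\mX$ with $|\lambda_i^\circ|<\alpha$ for all $i\in F$.
\end{assumption}

\begin{remark}\label{rem:generic}
Assumption \ref{ass} holds for Lebesgue almost every $f$. Indeed, for a closed proper convex function $\psi$ and almost every $f$, any minimizer $\bar u$ of $\psi-\langle f,\cdot\rangle$ satisfies $f\in\operatorname{ri}\partial\psi(\bar u)$ \cite{DL}. For \eqref{P}, this relative interior is $H\bar u+\nabla_J^*\bar\lambda_J+\nabla_F^*(\operatorname{int}B_F)$.
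\end{remark}

We do not assume that $\lambda^k$ approaches a solution like $\lambda^\circ$. The projection may therefore switch on and off forever on the flat blocks, and we cannot simply linearize the iteration.

Let $\Pi_U$ denote the orthogonal projection onto a subspace $U$. Define
\[
V=\ker\nabla_F,\qquad (Lw)_i=\frac{\alpha}{|\nabla_i\bar u|}(I-n_in_i^T)\nabla_iw\ \ (i\in J),\qquad S=\nabla_J^*L,\qquad Q=\Pi_V(H+S)|_V .
\]
The operator $S$ is symmetric positive semidefinite with $\ker S=\ker L$, and it vanishes for anisotropic TV. The reduced Hessian $Q$ is the Hessian at $\bar u$ of the objective of \eqref{P} restricted to $V$. Its eigenvalues are at least $h$.

\subsection{The Fast and the Slow Variables}

After rescaling, ALG2 acts on the flat blocks almost like a constant step primal-dual method for finding a point of $\mX_F$. This method is the map $T(x,\lambda)=(x^+,\lambda^+)$, where
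\[
x^+=x+b-\nabla_F^*\lambda,\qquad\lambda^+=\mP_\alpha\big(\lambda+c\nabla_F(2x^+-x)\big).
\]
It maps $V^\perp\times B_F$ into itself, since $b\in\operatorname{ran}\nabla_F^*=V^\perp$. Put
\[
\mY=\{0\}\times\mX_F,\qquad \mM=\begin{bmatrix}I&-\nabla_F^*\\-\nabla_F&c^{-1}I\end{bmatrix}.
\]
The operator $\mM$ is positive definite.

\begin{lemma}\label{lem:fast}
Suppose that Assumption \ref{ass} holds, and let $y^k\in V^\perp\times B_F$ satisfy $y^{k+1}-Ty^k\to0$. Then there is $\rho\in(0,1)$ such that, for all $k$,
\[
\dist_\mM(Ty^k,\mY)\le\rho\dist_\mM(y^k,\mY),\qquad\|Ty^k-y^k\|_\mM\le\dist_\mM(y^k,\mY).
\]
\end{lemma}
\begin{proof}
Let $y=(x,\lambda)$, $y^+=Ty$ and $R=\|y-y^+\|_\mM$. The vector $q=(\lambda-\lambda^+)/c+\nabla_F(2x^+-x)$ lies in $\mN_{B_F}(\lambda^+)$, and
\[
\mM(y-y^+)=(\nabla_F^*\lambda^+-b,\ q-\nabla_Fx^+).
\]
Since $\nabla_F$ is injective on $V^\perp$, this gives
\begin{equation}\label{eq:T1}
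\|\nabla_F^*\lambda^+-b\|\le CR,\qquad\|x^+\|\le C(\|q\|+R).
\end{equation}
For $\bar y=(0,\bar\lambda)\in\mY$ it also gives
\begin{equation}\label{eq:T2}
\|y-\bar y\|_\mM^2-\|y^+-\bar y\|_\mM^2-R^2=2\langle y-y^+,y^+-\bar y\rangle_\mM=2\langle q,\lambda^+-\bar\lambda\rangle\ge0 .
\end{equation}
For $\bar y=y^\circ:=(0,\lambda_F^\circ)$, the right-hand side is at least $2\delta\|q\|$, where $\delta=\alpha-\max_{i\in F}|\lambda_i^\circ|>0$.

We first prove that $(y^k)$ is bounded. Put $\ell=\|y-y^\circ\|_\mM$. By \eqref{eq:T1} and the boundedness of $B_F$, we have $\ell\le C_1(1+\|q\|+R)$. Using $R^2\ge2\delta R-\delta^2$ in \eqref{eq:T2}, we obtain
\[
\|y^+-y^\circ\|_\mM^2\le\ell^2-2\delta(\ell/C_1-1)+\delta^2 .
\]
Thus $T$ reduces the distance to $y^\circ$ by at least $\delta/(2C_1)$ when that distance is large, and by \eqref{eq:T2} it never increases it. Since $y^{k+1}-Ty^k\to0$, boundedness follows.

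For $y$ in a bounded set, \eqref{eq:T2} gives $\delta\|q\|\le R\|y^+-y^\circ\|_\mM\le CR$, and hence $\|x^+\|\le CR$. For $\lambda^+$ we use Robinson's argument \cite{Rob1}. By \eqref{eq:T1}, there is $e$ with $\nabla_F^*(\lambda^+-e)=b$ and $\|e\|\le CR$. With $t=\|e\|/(\delta+\|e\|)$, the point $(1-t)(\lambda^+-e)+t\lambda_F^\circ$ belongs to $\mX_F$ and lies within $CR$ of $\lambda^+$. Therefore $\dist_\mM(y^+,\mY)\le CR$. Both claims now follow from $\dist_\mM(y^+,\mY)^2+R^2\le\dist_\mM(y,\mY)^2$, which is a consequence of \eqref{eq:T2}.
\end{proof}

For the slow variables we need a variant of Levinson's theorem for difference equations (compare \cite{BL}) that allows coupling to a contracting variable.

\begin{lemma}\label{lem:slow}
Let $W\subset V$ be a subspace invariant under $Q$, and let $\rho\in(0,1)$ and $C_0>0$. Suppose that $s^k\in W$ and $e_k\ge0$ satisfy, for large $k$,
\[
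\|s^{k+1}-(I-\tau_kQ)s^k\|\le C_0k^{-1-\epsilon}(\|s^k\|+e_k),\qquad e_{k+1}\le\rho e_k+C_0\|s^k\| .
\]
Then either $\|s^k\|+e_k\to0$ linearly, or $Q$ has an eigenvector $w\in W\setminus\{0\}$ with eigenvalue $\nu$ such that $k^{\nu/\gamma}s^k\to w$ and $e_k=O(k^{-\nu/\gamma})$.
\end{lemma}
\begin{proof}
Fix $\rho_1\in(\rho,1)$ and put $A=C_0/(\rho_1-\rho)$. If $e_k>A\|s^k\|$ for all large $k$, then $e_{k+1}\le\rho_1e_k$, and the first alternative holds.

Otherwise $e_k\le A\|s^k\|$ for arbitrarily large $k$. At any sufficiently large such index,
\[
e_{k+1}\le\rho_1A\|s^k\|,\qquad\|s^{k+1}\|\ge(1-C/k)\|s^k\|\ge\rho_1\|s^k\| .
\]
So the inequality $e_k\le A\|s^k\|$ persists for all $k\ge k_0$, where we may assume $\tau_{k_0}\|Q\|<1$. If $s^{k_0}=0$, both sequences vanish from then on. If not, $\|s^k\|$ is bounded below by a power of $k$. It is also bounded above, since $\|s^{k+1}\|\le(1+Ck^{-1-\epsilon})\|s^k\|$. Hence
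\[
a^*=\sup\{a:\|s^k\|=O(k^{-a})\}
\]
is finite. Choose $a\in(a^*-\epsilon,a^*)$ such that $\gamma(a+\epsilon)$ is not an eigenvalue of $Q$.

Let $s_\nu^k$ be the component of $s^k$ in the eigenspace of $\nu$, and put $P_\nu^k=\prod_{j=k_0}^{k-1}(1-\nu\tau_j)\sim C_\nu k^{-\nu/\gamma}$. The increments of $s_\nu^k/P_\nu^k$ are $O(k^{\nu/\gamma-a-\epsilon-1})$. If $\nu/\gamma>a+\epsilon$, summing them gives $s_\nu^k=O(k^{-a-\epsilon})$. If $\nu/\gamma<a+\epsilon$, they are summable, and $s_\nu^k=P_\nu^kw_\nu+O(k^{-a-\epsilon})$ for some $w_\nu\in W$ in that eigenspace. Since $a+\epsilon>a^*$, some $w_\nu$ is nonzero. The smallest such $\nu$ gives the second alternative.
\end{proof}

We will apply these lemmas twice, the second time after removing the slowest modes. Let $Z\subset V\cap\ker S$ be a subspace with $HZ\subset Z$, and let $W=V\cap Z^\perp$. By symmetry, $H$ commutes with $\Pi_Z$, and $QW\subset W$. Put
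\begin{gather*}
s^k=\Pi_Ww^k,\qquad x^k=\tau_k^{-1}\Pi_{V^\perp}w^k,\qquad y^k=(x^{k-1},\lambda_F^k),\\
\zeta_k=\dist_\mM(y^k,\mY),\qquad m_k=\|s^k\|+\zeta_k+\|\eta_J^k\| .
\end{gather*}

\begin{proposition}\label{prop}
Under Assumption \ref{ass}, the quantities $x^k$, $\dist(\lambda^k,\mX)$ and $\lambda^{k+1}-\lambda^k$ are $O(m_k)$, and
\begin{align}
\eta_J^{k+1}&=Ls^k+O(k^{-\epsilon}m_k),\label{eq:etaJ}\\
s^{k+1}&=s^k-\tau_k\big(Qs^k+O(k^{-\epsilon}m_k)\big).\label{eq:s}
\end{align}
Either $m_k\to0$ linearly, or $k^{\nu/\gamma}s^k\to w$ and $m_k=O(k^{-\nu/\gamma})$, where $0\ne w\in W$ and $Qw=\nu w$.
\end{proposition}
\begin{proof}
Again $k$ is large. By the definition of $m_k$, the quantities $x^{k-1}$, $\dist(\lambda^k,\mX)$ and $\nabla^*\eta^k$ are $O(m_k)$. Put $v^k=(I-\Pi_Z)w^k=s^k+\tau_kx^k$. Projecting \eqref{eq:a} onto $V^\perp$ gives
\begin{equation}\label{eq:x}
\theta_{k-1}x^k=x^{k-1}+b-\nabla_F^*\lambda_F^k-\Pi_{V^\perp}(Hv^k+\nabla_J^*\eta_J^k).
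\end{equation}
Thus $\|x^k\|\le C(m_k+\tau_k\|x^k\|)$, and so $x^k=O(m_k)$. Together with \eqref{eq:a}, this shows
\begin{equation}\label{eq:v}
v^k=s^k+O(\tau_km_k),\qquad(I-\Pi_Z)(\tilde u^k-\bar u)=s^k+O(\tau_km_k).
\end{equation}

Consider a jump block $i$, and write $\Theta_i=I-n_in_i^T$. For $g$ near $\nabla_i\bar u$, splitting $g$ into its components along and across $n_i$ gives
\[
\frac g{|g|}-n_i=\frac{\Theta_ig}{|\nabla_i\bar u|}+O\big(|g-\nabla_i\bar u|\,|\Theta_ig|\big).
\]
The operator $\Theta_i\nabla_i$ vanishes on $Z$ and on $\bar u$, and $\Theta_i\lambda_i^k=\Theta_i\eta_i^k$. Hence \eqref{eq:v} gives $\Theta_ig_i^k=\Theta_i\nabla_is^k+O(\tau_km_k)$. Inserting this into \eqref{eq:jump} proves \eqref{eq:etaJ}.

On the flat blocks, \eqref{alg} reads
\[
\lambda_F^{k+1}=\mP_\alpha\big(\lambda_F^k+c\nabla_F((1+\theta_{k-1})x^k-x^{k-1})\big).
\]
By Lemma \ref{lem:step}, $(1-\theta_{k-1})\|x^k\|\le\gamma\tau_k\|x^k\|\le\gamma\|v^k\|$. Comparing the last display and \eqref{eq:x} with the definition of $T$, we get
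\[
\|y^{k+1}-Ty^k\|_\mM\le C(\|v^k\|+\|\eta_J^k\|).
\]
The right-hand side tends to zero by Theorem \ref{thm:upper} and \eqref{eq:jump}. Lemma \ref{lem:fast} therefore gives $y^{k+1}-y^k=O(m_k)$ and
\begin{equation}\label{eq:zeta}
\zeta_{k+1}\le\rho\zeta_k+C_1(\|\eta_J^k\|+\|s^k\|+\tau_km_k).
\end{equation}
With \eqref{eq:etaJ}, it follows that $\lambda^{k+1}-\lambda^k$ and $\nabla^*\eta^{k+1}$ are $O(m_k)$.

The primal step now gives $v^{k+1}=v^k+O(\tau_km_k)$. Since $\Pi_W\nabla_F^*=0$, projecting \eqref{eq:a} onto $W$ yields
\[
s^{k+1}=s^k-\tau_k\Pi_W(Hv^{k+1}+\nabla_J^*\eta_J^{k+1}).
\]
By \eqref{eq:v} and \eqref{eq:etaJ}, this is \eqref{eq:s}.

Finally put $e_k=\zeta_k+(C_1/\rho)\|\eta_J^k\|$, so that $m_k\asymp\|s^k\|+e_k$. By \eqref{eq:etaJ} and \eqref{eq:zeta}, $e_{k+1}\le(\rho+Ck^{-\epsilon})e_k+C\|s^k\|$. Lemma \ref{lem:slow}, with a slightly larger $\rho$, completes the proof.
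\end{proof}

\subsection{Convergence Rates for General Data Terms and for the Isotropic ROF Model}

\begin{theorem}\label{thm:spec}
Suppose that Assumption \ref{ass} holds. For both kinds of TV, every $\gamma>0$ and every initial point, one of the following is true.
\begin{itemize}
\item[\emph{i.}] Both $\|u^k-\bar u\|$ and $\dist(\lambda^k,\mX)$ tend to zero linearly.
\item[\emph{ii.}] There are $\nu\ge h$ and $w\in V\setminus\{0\}$ with $Qw=\nu w$ such that $k^{\nu/\gamma}(u^k-\bar u)\to w$. Moreover,
\[
\dist(\lambda^k,\mX)=O(k^{-\nu/\gamma}),\qquad\res(u)_k\asymp k^{-\nu/\gamma},\qquad\res(\lambda)_k=O(k^{-1-\nu/\gamma}).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop} with $Z=\{0\}$. Since $w^k=s^k+O(\tau_km_k)$, only the residuals in the second alternative remain to be estimated. By \eqref{eq:a}, $a^k=O(m_k)$. By \eqref{eq:s}, $k^{\nu/\gamma}\Pi_Va^{k+1}\to-\nu w$. This gives the order of $\res(u)_k=\|a^k\|$. By \eqref{eq:p}, $\lambda^{k+1}=\mP_\alpha(\lambda^{k+1}+c_0p^k)$, and hence
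\[
\res(\lambda)_{k+1}\le c_0\|\nabla u^{k+1}-p^k\|=c_0\tau_k\big\|\nabla(a^{k+1}-a^k)+c^{-1}(\lambda^{k+1}-\lambda^k)\big\|=O(k^{-1-\nu/\gamma}).\qedhere
\]
\end{proof}

For the ROF model, $Q=I+\Pi_VS|_V$. Since $\bar u\in V$ and $L\bar u=0$, we have $Q\bar u=\bar u$. The homogeneity of TV thus provides a mode with eigenvalue $1$ for every image, and Theorem \ref{thm:lower} shows that the start $u^0=f$ always excites it.

\begin{theorem}\label{thm:iso}
Let $H=I$, $u^0=f$ and $\gamma>0$. Suppose that Assumption \ref{ass} holds and that $\bar u$ is not constant. Then there is $w\ne0$ with
\[
k^{1/\gamma}(u^k-\bar u)\to w,\qquad\res(u)_k\sim\|w\|k^{-1/\gamma},\qquad\res(\lambda)_k=O(k^{-1-1/\gamma}).
\]
Moreover, either $\dist(\lambda^k,\mX)$ and $\|\hat u^k-\bar u\|$ tend to zero linearly, or $Q$ has an eigenvalue $\nu'>1$ with
\begin{equation}\label{eq:dualrate}
\dist(\lambda^k,\mX)\asymp\|\hat u^k-\bar u\|\asymp k^{-\nu'/\gamma}.
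\end{equation}
\end{theorem}
\begin{proof}
Theorem \ref{thm:lower} excludes the first alternative of Theorem \ref{thm:spec}, and it also excludes $\nu>1$. This proves the claims on $u^k$ and $\res(\lambda)_k$.

Now apply Proposition \ref{prop} with $Z=V\cap\ker S=\ker(Q-I)$. All eigenvalues of $Q$ on $W$ exceed $1$, and
\[
\|\hat u^k-\bar u\|=\|\nabla^*\eta^k\|\le\|\nabla\|\dist(\lambda^k,\mX)\le Cm_k .
\]
If $m_k$ does not tend to zero linearly, then $k^{\nu'/\gamma}s^k\to w'\neq0$ and $m_k=O(k^{-\nu'/\gamma})$, where $Qw'=\nu'w'$ and $\nu'>1$. By \eqref{eq:etaJ},
\[
k^{\nu'/\gamma}\Pi_V\nabla^*\eta^{k+1}\to\Pi_VSw'=(\nu'-1)w'\ne0,
\]
which proves \eqref{eq:dualrate}. In both cases $\nabla^*\eta^k=o(k^{-1/\gamma})$, so $\res(u)_k=\|w^k+\nabla^*\eta^k\|\sim\|w\|k^{-1/\gamma}$.
\end{proof}

\subsection{Two Examples for the Isotropic Total Variation}

Both examples use $M=N=2$ and $H=I$. Write $o$ for the block of the pixel $(1,1)$. The four blocks of the gradient are
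\begin{gather*}
\nabla_ou=(u_{21}-u_{11},\,u_{12}-u_{11}),\qquad\nabla_{(2,1)}u=(0,\,u_{22}-u_{21}),\\
\nabla_{(1,2)}u=(u_{22}-u_{12},\,0),\qquad\nabla_{(2,2)}u=0 .
\end{gather*}
Put $t_\pm=(1,\pm1)/\sqrt2$. The first example shows that \eqref{eq:dualrate} occurs, with $\nu'$ arbitrarily close to $1$. Thus Theorem \ref{thm:ani} does not extend to isotropic TV.

\begin{example}\label{ex1}
Let $(\bar u_{11},\bar u_{21},\bar u_{12},\bar u_{22})=\beta(0,1,-1,-2)$ with $\beta$ large. Put $\bar\lambda_i=\alpha n_i$ on the three jump blocks, $\bar\lambda_{(2,2)}=0$, and $f=\bar u+\nabla^*\bar\lambda$. Then Assumption \ref{ass} holds, $V=X$ and $n_o=t_-$. Since $\nabla_o\nabla_o^*t_+=3t_+$, the space $W$ in the proof of Theorem \ref{thm:iso} is spanned by $\nabla_o^*t_+$, and its eigenvalue is $\nu'=1+3\alpha/(\sqrt2\beta)$.

Start from $u^0=f$ and $\lambda^0=0$. By induction, $f-u^k\in\nabla^*B$, so $\tilde u^k-\bar u$ is bounded uniformly in $k$ and $\beta$. For large $\beta$, the projection is therefore active on all jump blocks at every step, and $\eta_i^k=0$ for $i\ne o$ and $k\ge1$. The numbers $\xi_k=\langle t_+,\nabla_ou^k\rangle$ and $\ell_k=\langle t_+,\lambda_o^k\rangle$ satisfy $\xi_0=\sqrt2\alpha$, $\ell_0=0$ and
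\[
(1+\tau_k)\xi_{k+1}=\xi_k-3\tau_k\ell_{k+1},\qquad|\ell_{k+1}|\le C\beta^{-1}(|\xi_k|+|\ell_k|),
\]
with $C$ independent of $\beta$. Take $\beta\ge2C(1+4\tau_0)$. If $|\ell_k|\le\xi_k$, then $(1+4\tau_k)|\ell_{k+1}|\le\xi_k$. This implies first $|\ell_{k+1}|\le\xi_{k+1}$ and then $\xi_{k+1}\ge\xi_k/(1+4\tau_k)$. By induction, $\|s^k\|=\xi_k/\sqrt3$ is bounded below by a power of $k$. Hence \eqref{eq:dualrate} holds.
\end{example}

The second example shows that the bound $O(k^{-h/\gamma})$ can fail if the hypotheses of Theorems \ref{thm:upper} and \ref{thm:spec} are removed.

\begin{example}\label{ex2}
Let $\gamma<1/2$ and fix $c<\|\nabla\|^{-2}=1/4$. Let $\bar\lambda_o=\alpha t_+$, let the other blocks of $\bar\lambda$ vanish, and put $f=\nabla^*\bar\lambda$, so that $\bar u=0$. For a small $\omega>0$, start from $u^0=0$ and
\[
\lambda_o^0=\alpha t_++\omega t_-,\quad\lambda_{(2,1)}^0=(0,\omega/\sqrt2),\quad\lambda_{(1,2)}^0=(-\omega/\sqrt2,0),\quad\lambda_{(2,2)}^0=0 .
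\]
By Lemma \ref{lem:energy}, $E_k(w^k,\eta^k)=O(\omega^2)$ uniformly in $k$, and $\nabla^*\eta^k\to0$. The argument of the projection is thus always $\bar\lambda+O(\omega)$. Only the block $o$ is ever projected, and
\begin{equation}\label{eq:delta}
(1+\delta_k)\lambda_o^{k+1}=\lambda_o^k+\sigma_k\nabla_o\tilde u^k,\qquad0\le\delta_k\le C\omega .
\end{equation}
Put $\chi_k=\langle t_-,\nabla_ou^k\rangle/\tau_k$, $\ell_k=\langle t_-,\lambda_o^k\rangle$ and $\ell_k'=((\lambda_{(2,1)}^k)_2-(\lambda_{(1,2)}^k)_1)/\sqrt2$. For $D_k=\ell_k-\ell_k'$ and $\Sigma_k=\ell_k+\ell_k'$, the iteration gives
\begin{gather*}
D_{k+1}=D_k+2c((1-\tau_k)\chi_k-D_k)-\delta_k\ell_{k+1},\\
\chi_{k+1}=\frac{\chi_k-D_{k+1}}{\theta_k(1+\tau_k)},\qquad\Sigma_{k+1}=\Sigma_k-\delta_k\ell_{k+1}.
\end{gather*}
Here $\chi_0=D_0=0$, $\Sigma_0=2\omega$ and $|\ell_{k+1}|\le C(|\chi_k|+|D_k|+|\Sigma_k|)$.

When $\tau_k$ and $\delta_k$ are replaced by zero, the linear map acting on $(\chi,D)$ has eigenvalues of modulus $\sqrt{1-2c}$. It is therefore a strict contraction in some norm $|\cdot|_*$. Choose first $\tau_0$ and then $\omega$ small. If $|(\chi_k,D_k)|_*\le\Sigma_k$, then, with a fixed $\rho<1$,
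\[
|(\chi_{k+1},D_{k+1})|_*\le(\rho+C\delta_k)\Sigma_k\le(1-C\delta_k)\Sigma_k\le\Sigma_{k+1}.
\]
By induction these inequalities hold for all $k$.

On the other hand, $\nabla^*\eta^k\to0$ implies $D_k\to0$ and $\langle t_+,\lambda_o^k\rangle\to\alpha$. Since $|\lambda_o^k|\le\alpha$ for $k\ge1$, we get $\ell_k\to0$ and $\Sigma_k\to0$. Hence $\sum_k\delta_k=\infty$. Pairing \eqref{eq:delta} with $t_+$ and summing gives $\sum_k\sigma_k\|\tilde u^k\|=\infty$, and therefore $\sum_kk\|u^k-\bar u\|=\infty$. As $1/\gamma>2$, the error is not $O(k^{-1/\gamma})$.
\end{example}

\section{Comparison with Numerical Experiments}\label{sec:num}

Let $n(\varepsilon)$ be the first index $k$ with $\Err_k\le\varepsilon$.

\begin{corollary}\label{cor}
Let $H=I$, $u^0=f$ and $0<\gamma\le1$, and suppose that $\bar u$ is not constant. For isotropic TV, suppose also that Assumption \ref{ass} holds. Then $n(\varepsilon)\sim C\varepsilon^{-\gamma}$ as $\varepsilon\to0$, for some $C>0$. In particular,
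\[
\lim_{\varepsilon\to0}\frac{n(\varepsilon/100)}{n(\varepsilon)}=100^\gamma .
\]
For anisotropic TV, the same stopping test evaluated at $(\hat u^k,\lambda^k)$ is met after $O(\log(1/\varepsilon))$ iterations.
\end{corollary}
\begin{proof}
Theorems \ref{thm:ani} and \ref{thm:iso} give $\Err_k\sim C'k^{-1/\gamma}$ with $C'>0$. No $\Err_k$ vanishes, since $u^k\ne\bar u$ by Theorem \ref{thm:lower}. Thus $n(\varepsilon)\to\infty$, and the first claim follows from $\Err_{n(\varepsilon)}\le\varepsilon<\Err_{n(\varepsilon)-1}$. In the anisotropic case, $(\hat u^k,\lambda^k)$ converges linearly to a solution of \eqref{eq:opt}, and both residuals are Lipschitz functions.
\end{proof}

We have not run new experiments. Table \ref{tab} lists the ALG2 counts from Tables 1--4 of \cite{Sun}, together with the exponent they imply. Sun does not print his value of $\gamma$, but he takes the parameters from \cite{CP}. The ROF experiments there use $0.7$ times the modulus of strong convexity, which is $\gamma=0.7$ in our normalization. Corollary \ref{cor} then predicts the limiting ratio $100^{0.7}=25.12$.

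\begin{table}[ht]
\centering
\begin{tabular}{llrrcc}
\toprule
Image&TV&$n(10^{-6})$&$n(10^{-8})$&ratio&$\log_{100}(\text{ratio})$\\
\midrule
Lena, $256\times256$&anisotropic&14582&365019&25.03&0.699\\
Sails, $768\times512$&anisotropic&14842&371060&25.00&0.699\\
Cameraman, $256\times256$&isotropic&10808&262811&24.32&0.693\\
Monarch, $768\times512$&isotropic&12049&292442&24.27&0.693\\
\bottomrule
\end{tabular}
\caption{Iteration counts of ALG2 reported in \cite{Sun}, and the implied values of $\gamma$.}\label{tab}
\end{table}

The anisotropic ratios agree with the prediction to within $0.5\%$, and the isotropic ones to within $4\%$. The closer agreement in the first case is consistent with Theorem \ref{thm:ani}, where there is no second eigenvalue. At the tolerance $10^{-8}$, all four runs have $\res(u)>10^{-6}$ and $\res(\lambda)<2\cdot10^{-12}$. This agrees with the separation of the two residuals in Theorems \ref{thm:ani} and \ref{thm:iso}.

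\section{Discussion and Conclusions}\label{sec:end}

For the ROF model with the usual starting point, the asymptotic order of ALG2 is set by $\gamma$ and not by the image. The exceptions are constant solutions and, for isotropic TV, a null set of data. Among the values admitted in \cite{CP}, the largest, $\gamma=1$, gives the worst order. Any polynomial order can be reached by lowering $\gamma$, although the constants and the onset of the asymptotic regime change with it.

This matters for high accuracy comparisons. An exactly solved ALM subproblem in \cite{Sun} returns the image $H^{-1}(f-\nabla^*\lambda^k)$. For the anisotropic ROF model, reading the same image off ALG2 gives a linearly convergent method, with no restarts and no new parameters. Our results are asymptotic and do not decide which method is faster in computing time. We have also not determined which eigenvalue in Theorem \ref{thm:spec} is selected by a given deblurring run, nor the exact rates for degenerate isotropic data such as those of Example \ref{ex2}.

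\begin{thebibliography}{99}
\small
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, arXiv:2105.12715.
\bibitem{ADR} J.-F. Aujol, C. Dossal, A. Rondepierre, Optimal convergence rates for Nesterov acceleration, SIAM J. Optim. 29 (2019), 3131--3153.
\bibitem{BL} Z. Benzaid, D. A. Lutz, Asymptotic representation of solutions of perturbed systems of linear difference equations, Stud. Appl. Math. 77 (1987), 195--221.
\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vis. 40 (2011), 120--145.
\bibitem{CP2} A. Chambolle, T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, Math. Program. 159 (2016), 253--287.
\bibitem{CMR} L. Condat, G. Malinovsky, P. Richt\'arik, Distributed proximal splitting algorithms with rates and acceleration, Front. Signal Process. (2022), arXiv:2010.00952.
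\bibitem{CSR} L. Condat, A. Sadiev, P. Richt\'arik, A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization, arXiv:2604.09245.
\bibitem{DY} D. Davis, W. Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017), 829--858.
\bibitem{DL} D. Drusvyatskiy, A. S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011), 2519--2527.
\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem{Jiang} X. Jiang, Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035.
\bibitem{LFP} J. Liang, J. Fadili, G. Peyr\'e, Local linear convergence analysis of primal-dual splitting methods, arXiv:1705.01926.
\bibitem{LY} H. Lu, J. Yang, On the infimal sub-differential size of primal-dual hybrid gradient method and beyond, arXiv:2206.12061.
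\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19 (2009), 1574--1609.
\bibitem{Rob1} S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975), 271--273.
\bibitem{Rob2} S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981), 206--214.
\bibitem{ROF} L. I. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D 60 (1992), 259--268.
\bibitem{Sun} H. Sun, An investigation on semismooth Newton based augmented Lagrangian method for image restoration, arXiv:1911.10968.
\bibitem{TZ} Q. Tran-Dinh, Y. Zhu, Non-stationary first-order primal-dual algorithms with faster convergence rates, arXiv:1903.05282.
\bibitem{ZXH} Y.-X. Zhang, Y.-B. Xiao, X. He, Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems, arXiv:2610.29723.
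\end{thebibliography}

\end{document}
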